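# Optimal Top-Two Method at Finite Confidence for Bounded and Heavy-Tailed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifying the best of $K$ arms with error probability $\delta$ takes at least about $T^\star L$ samples, where $L=\log(1/\delta)$ and $T^\star$ is the characteristic time of the instance. Optimal top-two methods reach this bound in parametric models, as $\delta\to0$ with the instance held fixed. We show that it can be reached uniformly over instances, without a parametric assumption. We give a top-two algorithm with no tuning parameter whose expected sample size is at most
$$T^\star\Big(\sqrt L+C\log^{3/2}(e+T^\star+L)\Big)^2,$$
where $C$ is an absolute constant. This holds for every $\delta$, every $K$, and every instance whose rewards are bounded or have a bounded $p$-th moment, $p>1$. It also holds for identifying the best $k$ arms. Conversely, we prove that no algorithm can avoid additional terms of order $T^\star\sqrt L$ and $T^\star\log T^\star$, so the remainder is optimal in the worst case up to logarithmic factors. The analysis follows a potential that increases at the optimal rate along the fluid dynamics. It needs neither smoothness of the lower bound problem nor convergence of the sampling proportions.

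## 1 Introduction

In fixed confidence best arm identification (BAI), a learner samples sequentially from $K$ unknown distributions and must name the one with the largest mean, with error probability at most $\delta$. Garivier and Kaufmann [9] showed that this takes at least $T^\star\log(1/(2.4\delta))$ samples on average, where $1/T^\star$ is the value of a max-min problem. In a single parameter exponential family (SPEF), they matched the bound as $\delta\to0$ by solving that problem repeatedly. The same limit is attainable for heavy-tailed [1] and bounded [8] rewards.

Top-two methods [18, 13] avoid the max-min problem. They select a leader and a challenger and sample one of the two. Choosing between them with a fixed probability is in general suboptimal. Bandyopadhyay, Juneja and Agrawal [4] let the sign of an *anchor function* make the choice, and proved that the resulting algorithm, AT2, is asymptotically optimal in every SPEF. They also proposed a version for bounded rewards, without analysis.

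These theorems fix the instance and then send $\delta$ to zero. Such limits can hide terms that dominate when there are many arms or small gaps [19]. In [4], both the time to approach the optimal proportions and the later error term depend on the instance in an unspecified way. We ask whether one algorithm can use close to $T^\star\log(1/\delta)$ samples at a given $\delta$, on all instances at once.

**Contributions - Algorithm:** We answer this with a *tempered anchored top-two* algorithm (TAT2). Theorem 3.1 gives the bound in the abstract. The instance enters only through $T^\star$, and $C$ does not depend on $K$, $k$ or $p$. Hence the ratio of the sample complexity to the lower bound tends to one along *every* sequence of problems with $\log^3(e+T^\star)=o(\log(1/\delta))$. The number of arms may grow, the gaps may vanish, and the variances may be zero or infinite.

To our knowledge, no algorithm was known to have this property for bounded or heavy-tailed rewards, or even for Bernoulli rewards. For a fixed instance, the theorem also appears to give the first asymptotically optimal top-two method in these nonparametric models. Theorem 3.2 gives the same bound in any SPEF with a known compact range of means.

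**Lower bounds:** Theorem 2.1 shows that the classical bound misses two costs, of orders $T^\star\sqrt{\log(1/\delta)}$ and $T^\star\log T^\star$. The first already appears with three bounded arms.

**Fluid model:** The fluid analysis of [4] uses the implicit function theorem. For nonparametric arms the indexes can be arbitrarily close to having a corner, which obstructs uniform estimates of that kind. We use a soft minimum of the indexes instead. Its fluid derivative is at least $1/T^\star$ at every allocation. A penalty inside the soft minimum pays for the estimation errors of all $K$ arms at the price of two.

**Other related literature:** Finite-$\delta$ bounds for asymptotically optimal algorithms are known in parametric models [7, 20, 5]. Their remainders, divided by $T^\star$, grow polynomially in $K$ or in instance parameters such as inverse gaps. Finite-$\delta$ analyses of top-two methods use a fixed leader probability, with Gaussian [12] or Bernoulli [16] arms. The recent solutions of the gap-entropy conjecture [3, 21] have sharper $\delta$-free terms than ours, but concern Gaussian arms and lose a constant factor in the leading term. Top-two rules for the best $k$ arms are proposed in [22, 17], with optimality proved for Gaussian arms and $k=1$. The rule in [10] attains half of the optimal rate for general $k$.

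We borrow several tools. Greedy descent of an exponential potential is a standard method for covering programs [23]. Optimistic estimates of divergences are used in [7], and a logarithmic penalty on sample counts in [13]. Our separation step is LUCB [14, 15]. The mixture martingales come from [2], and Lemma B.1(d) is the first order condition for a log-optimal portfolio [6].

**Roadmap:** Section 2 states the problem and the lower bounds. Section 3 gives the algorithm and the main theorem. Section 4 explains the fluid picture, and Section 5 carries it over to the algorithm. The remaining proofs are in the appendix.

**Key limitations:** The constant from our proof is large and we report no experiments, so we make no claim about practical performance at moderate $\delta$. The powers of the logarithm in our upper and lower bounds differ. The bound on the support or on the moment must be known. The guarantee is for TAT2, which evaluates one-dimensional integrals. We do not prove it for AT2 itself.

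## 2 Problem description and lower bound

**Distributional assumption:** Fix $p\in(1,\infty]$. Let $\mathcal F_p$ be the set of laws of real random variables $Y$ with $\|Y\|_p\le1$. After rescaling, this covers any known bound on the support or on the $p$-th moment. Write $\mu(F)$ for the mean of $F$, and put $\mathcal X=(-1,1)$. For $x\in\mathcal X$, let
$$d^\pm(F,x)=\inf\{\mathrm{KL}(F,G):\ G\in\mathcal F_p,\ \pm(\mu(G)-x)\ge0\}.$$

Let $\mathcal B^\pm(x)$ be the set of functions
$$\varphi(y)=1\pm\lambda(x-y)+\zeta(|y|^p-1),\qquad\lambda,\zeta\ge0,$$
that are nonnegative on $\mathbb R$. For $p=\infty$, we omit the last term and require nonnegativity only on $[-1,1]$. We call these functions *bets*. The duality theorems of [11] (for $p=\infty$) and [1] (for $p<\infty$) state that, for $F\in\mathcal F_p$ and $x\in\mathcal X$,
$$d^\pm(F,x)=\max_{\varphi\in\mathcal B^\pm(x)}\mathbb E_F\log\varphi(Y).\tag{1}$$
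For empirical distributions we take (1) as the definition.

**Fixed confidence set-up:** An instance is $\nu\in\mathcal F_p^K$, labelled for the analysis so that its means satisfy
$$\mu_1\ge\dots\ge\mu_k>\mu_{k+1}\ge\dots\ge\mu_K.$$
Here $1\le k<K$ is known, and $k=1$ is BAI. Each arm supplies its own i.i.d. sequence of samples, independently of the others. An algorithm pulls arms adaptively, stops at a time $\tau$, and returns $k$ arms. It is *$\delta$-correct* if, on every instance, it stops and returns a set other than $S^\star=\{1,\dots,k\}$ with probability at most $\delta$. Throughout, $L=\log(1/\delta)$.

Let $\mathcal P$ be the set of pairs $(i,j)$ with $i\in S^\star$ and $j\notin S^\star$. Put $d_a(x)=d^-(\nu_a,x)$ for $a\in S^\star$, and $d_a(x)=d^+(\nu_a,x)$ otherwise. Define
$$\Gamma=\frac1{T^\star}=\max_{w}\ \min_{(i,j)\in\mathcal P}\ \inf_{x\in\mathcal X}\ \big(w_id_i(x)+w_jd_j(x)\big)>0,\tag{2}$$
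where $w$ ranges over probability vectors. Fix a maximizer $w^\star$.

The change of measure argument of [9, 1] gives $\mathbb E\tau\ge T^\star\log(1/(2.4\delta))$ for every $\delta$-correct algorithm. If $p=\infty$ and the arms are supported on $\{-1,1\}$, then $T^\star$ is the usual Bernoulli characteristic time.

The next theorem limits how closely any algorithm can approach this bound. It is proved in Appendix C.

**Theorem 2.1 (Two unavoidable terms).** *Let $p=\infty$ and $k=1$.*

*(a) There are absolute constants $c,\delta_0>0$ such that, for each $\delta<\delta_0$, some three-armed instance with $T^\star\le3L$ forces every $\delta$-correct algorithm to have*
$$\mathbb E\tau\ge T^\star\big(L+c\sqrt L\big).$$

*(b) For each $K\ge2$, some instance with $T^\star\ge K/(2+\log K)$ forces every $\delta$-correct algorithm with $\delta\le1/4$ to have $\mathbb E\tau\ge\frac18T^\star\log T^\star$.*

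## 3 Tempered Anchored Top-2 (TAT2) Algorithm

**Notation:** After $t\ge K$ pulls, let $N_a$ be the number of samples from arm $a$, and let $\hat\nu_a$ be their empirical distribution. Put
$$U_a^\pm(x)=N_a\,d^\pm(\hat\nu_a,x),\qquad\ell_t=10\log(2t).$$
The confidence limits of arm $a$ are
$$\overline\mu_a=\sup\{x\in\mathcal X:U_a^+(x)\le\ell_t\},\qquad\underline\mu_a=\inf\{x\in\mathcal X:U_a^-(x)\le\ell_t\},$$
with $\sup\emptyset=-1$ and $\inf\emptyset=1$.

The $k$ arms with the largest $\overline\mu_a$ form the set $S_t$ of *leaders*. The others are *challengers*. All ties are broken by a fixed rule. Write $U_a=U_a^-$ for a leader and $U_a=U_a^+$ for a challenger. The smallest index, its running maximum, and the *temperature* are
$$Z_t=\min_{i\in S_t,\,j\notin S_t}\ \inf_{x\in\mathcal X}\big(U_i(x)+U_j(x)\big),\qquad\bar Z_t=\max_{K\le s\le t}Z_s,\qquad\kappa_t=\ell_t^2+\sqrt{\ell_t\bar Z_t}.$$

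When one of $a,b$ is a leader and the other a challenger, let
$$s_{a,b}=\frac1{(N_aN_b)^2}\int_{\mathcal X}\frac{U_a(x)+\kappa_t}{N_a+1}\,\exp\Big(-\frac{U_a(x)+U_b(x)}{\kappa_t}\Big)\,dx.\tag{3}$$
The *score* of arm $a$ is $s_a=\sum_bs_{a,b}$.

**Stopping rule:** After each pull with $t\ge K$, stop and return $S_t$ if
$$Z_t>\beta(t,\delta):=\log(K^2/\delta)+4\log(t+1)+2.$$

**Description of the algorithm:** Pull each arm once. Then repeat the following.

1. *Separation step.* Let $i$ be the leader with the smallest $\underline\mu_i$, and $j$ the challenger with the largest $\overline\mu_j$. If $\underline\mu_i\le\overline\mu_j$, pull $i$ and then $j$.
2. *Anchored step.* Otherwise, let $i$ be the leader with the largest score, and $j$ the challenger with the largest score. Pull $i$ if the anchor $g=s_i/s_j-1$ is positive, and pull $j$ if it is not.

An anchored step therefore pulls an arm with the largest score. The sampling rule does not use $\delta$ and never solves (2).

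**Remark 3.1.** For $k=1$ the anchor equals
$$g=\sum_{b\ne i}\frac{s_b}{s_j}\cdot\frac{s_{i,b}}{s_{b,i}}-1.$$
The anchor of [4] is $\sum_{b\ne i}d_i(x_b)/d_b(x_b)-1$, where $x_b$ attains the index of $b$. Our ratio $s_{i,b}/s_{b,i}$ is a smoothed estimate of $d_i(x_b)/d_b(x_b)$. The new factor $s_b/s_j\le1$ discounts challengers whose indexes are already ahead.

### 3.1 Theoretical guarantees

The letter $C$ denotes absolute constants, whose values may change between occurrences.

**Proposition 3.1 (Growth of the smallest index).** *Run TAT2 without stopping. For every $p,K,k,\nu$ and every $n\ge K$, with probability at least $1-n^{-2}$,*
$$\sqrt{\bar Z_n}\ \ge\ \sqrt{n/T^\star}-C\ell_n^{3/2}.$$

**Theorem 3.1 (Uniform optimality at finite confidence).** *For every $p\in(1,\infty]$, $1\le k<K$ and $\delta\in(0,1)$, TAT2 is $\delta$-correct. On every instance,*
$$\mathbb E\tau\ \le\ n^\star:=T^\star\big(\sqrt L+C\Lambda^{3/2}\big)^2,\qquad\Lambda=\log(e+T^\star+L).$$
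*Moreover, $\mathbb P(\tau>n)\le n^{-2}$ for every integer $n\ge n^\star$.*

**Theorem 3.2 (Exponential families).** *Let the arms have means in $[-1,1]$ and belong to a known SPEF whose open set of means contains $[-1,1]$. For the version of TAT2 in Appendix F, Proposition 3.1 and Theorem 3.1 hold with the characteristic time of that family, and with $C$ depending only on the family.*

**Proof idea of Theorem 3.1:** The threshold is $L+O(\log n)$. By Proposition 3.1, it is crossed once $\sqrt{n/T^\star}$ exceeds $\sqrt L$ by a multiple of $\log^{3/2}n$. Appendix E gives the details.

## 4 Fluid dynamics

**Motivation:** This section explains the form of (3). The proofs do not rely on it. Take $p=\infty$ and two point masses at $\pm\Delta$. As $\Delta\to0$, their index divided by $2\Delta$ tends to $\min(N_1,N_2)$. A uniform analysis therefore cannot assume that indexes are smooth in the allocation.

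**Description of the fluid dynamics:** Treat the counts as continuous, fix $\kappa$, and suppose that the functions $d_a$ are known. Define
$$\Psi(N)=-\kappa\log\Big(\frac1{2|\mathcal P|}\sum_{(i,j)\in\mathcal P}\int_{\mathcal X}e^{-(N_id_i(x)+N_jd_j(x))/\kappa}\,dx\Big).$$
Let $q$ be the probability measure on triples $(i,j,x)$ proportional to the integrand. Then $\partial_a\Psi=\mathbb E_q[d_a(x)\mathbf 1\{a\in\{i,j\}\}]$. By (2),
$$\max_a\partial_a\Psi\ \ge\ \sum_aw_a^\star\,\partial_a\Psi=\mathbb E_q\big[w_i^\star d_i(x)+w_j^\star d_j(x)\big]\ \ge\ \Gamma.$$
A path that samples only arms with the largest partial derivative thus has $\Psi\ge t\Gamma$ at every time $t$. Also, $\Psi$ exceeds the smallest index by only $O(\kappa\log(Kt))$.

**Incorporating noise:** The bonus $\kappa$ in (3) makes $(U_a+\kappa)/(N_a+1)$ an upper estimate of $d_a$, up to a relative error $O(\ell_t^2/\kappa)$. Adding up these bonuses arm by arm would cost a factor $K$.

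The weight $(N_aN_b)^{-2}$ avoids this. It turns each bonus into an actual increase of the potential. Every term of the potential involves only two arms, so the weights raise the potential by $O(\kappa\log t)$ in total. Balancing this against the loss $Z_t\ell_t^2/\kappa$ gives the temperature $\kappa_t$.

## 5 Growth of the indexes under the algorithmic allocations

We prove Proposition 3.1 from four lemmas, whose proofs are in Appendix D.

**Lemma 5.1.** *We have $\Gamma\le1$ and $K\Gamma\le2+\log K$. There is a point $x^\circ\in(\mu_{k+1},\mu_k)$ such that $w_a^\star d_a(x^\circ)\ge\Gamma/2$ for every arm $a$, and $1-|x^\circ|\ge\Gamma/2$.*

Fix $n\ge K$. The proposition is trivial if $n\Gamma<1$ or if $n$ is below an absolute constant, so we exclude these cases. Put $\ell=\ell_n$ and $t_0=\max(K,\lceil\sqrt n\rceil)$. For $t_0\le t\le n$, we have $\ell/2\le\ell_t\le\ell$ and $\kappa_t\ge\ell^2/4$.

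Split $[-1+n^{-2},1-n^{-2}]$ into $n^4$ equal cells, and let $\mathcal G$ be the set of their midpoints. For each arm $a$ and each $x\in\mathcal G\cup\{x^\circ\}$, fix a bet $\varphi_{a,x}$ that attains $d_a(x)$ in (1). Let $R_a(x)$ be the sum of $\log\varphi_{a,x}(Y)$ over the samples $Y$ drawn so far from arm $a$. Write $U_a^\star=U_a^-$ for $a\in S^\star$, and $U_a^\star=U_a^+$ otherwise.

**Lemma 5.2 (Concentration).** *There is an event $\mathcal E$ of probability at least $1-Cn^{-3}$ on which, for all $t\in[t_0,n]$, all arms $a$ and all $x\in\mathcal G\cup\{x^\circ\}$,*
$$\underline\mu_a\le\mu_a\le\overline\mu_a,\qquad|U_a^\star(x)-R_a(x)|\le C\ell,\qquad\Big|\sqrt{U_a^\star(x)}-\sqrt{N_ad_a(x)}\Big|\le C\ell.$$

**Lemma 5.3 (Few separation steps).** *On $\mathcal E$, at most $C\ell^2T^\star$ separation steps begin at times in $[t_0,n]$. At every anchored step in this range, $S_t=S^\star$.*

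Define the potential
$$\Phi_t(\kappa)=\frac1{|\mathcal P||\mathcal G|}\sum_{(i,j)\in\mathcal P}\sum_{x\in\mathcal G}\frac{e^{-(R_i(x)+R_j(x))/\kappa}}{(N_iN_j)^2},\qquad\Psi_t(\kappa)=-\kappa\log\Phi_t(\kappa).$$
Let $\mathcal H_t$ be the history of the first $t$ pulls. The *gain* of the next pull is
$$\gamma_t=\kappa_t\Big(1-\frac{\mathbb E[\Phi_{t+1}(\kappa_t)\mid\mathcal H_t]}{\Phi_t(\kappa_t)}\Big).$$

**Lemma 5.4 (Gain of an anchored step).** *We always have $\gamma_t\ge0$. On $\mathcal E$, if an anchored step is taken at a time $t\in[t_0,n]$ with $\kappa_t\le n$, then*
$$\gamma_t\ge\frac{\Gamma}{1+C\ell^2/\kappa_t}\qquad\text{and}\qquad\Psi_t(\kappa_t)\le Z_t+C\ell\kappa_t.$$

**Proof of Proposition 3.1:** *The potential accumulates the gains.* The quantity $\Phi_t(\kappa)^\kappa$ is the $L^{1/\kappa}$ quasi-norm of $e^{-(R_i+R_j)}$ under a measure of mass at most one. By Hölder's inequality, $\Psi_t(\kappa)$ is nondecreasing in $\kappa$. The sequence $\kappa_t$ is also nondecreasing. With $D_s=\Psi_{s+1}(\kappa_s)-\Psi_s(\kappa_s)$, it follows that
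$$\sum_{s=t_0}^{t-1}D_s\le\Psi_t(\kappa_t)-\Psi_{t_0}(\kappa_{t_0}).\tag{4}$$
On $\mathcal E$ we have $R_a(x)\ge-C\ell$, so $\Psi_{t_0}(\kappa_{t_0})\ge-C\ell$.

By the definition of the gain,
$$\mathbb E\big[e^{(\gamma_s-D_s)/\kappa_s}\mid\mathcal H_s\big]=e^{\gamma_s/\kappa_s}(1-\gamma_s/\kappa_s)\le1.$$
Jensen's inequality shows that, for each fixed $H>0$, the process
$$\exp\Big(\frac1H\sum_{s=t_0}^{t-1}(\gamma_s-D_s)\mathbf 1\{\kappa_s\le H\}\Big)$$
is a supermartingale. By Ville's inequality, with probability at least $1-n^{-3}$, it stays below $n^4$ for all $t$ and all $H\in\{1,\dots,n\}$. We work on the intersection of this event with $\mathcal E$, which has probability at least $1-n^{-2}$.

We may assume $\bar Z_n\le n\Gamma$, since otherwise there is nothing to prove. Then, for $t\le n$,
$$\kappa_t\le\ell^2+\sqrt{\ell n\Gamma}\le n.\tag{5}$$
Take $H=\lceil\kappa_t\rceil$, and combine (4) with Lemma 5.4. At every anchored time $t\in[t_0,n]$,
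$$\sum_{s=t_0}^{t-1}\gamma_s\le Z_t+C\ell\kappa_t.\tag{6}$$

*The temperature rises fast enough.* Let $t_1<\dots<t_J$ be the anchored times in $[t_0,n]$. Each has gain at least $\Gamma/C$, because $\kappa_t\ge\ell^2/4$. By the definition of $\kappa_t$, each of $Z_t$, $\ell\kappa_t$ and $\Gamma$ is at most $C\kappa_t^2/\ell$. So (6) at time $t_r$ gives $r\Gamma\le C\kappa_{t_r}^2/\ell$. Inserting this into Lemma 5.4 yields
$$\gamma_{t_r}\ge\Gamma-C\ell^{3/2}\sqrt{\Gamma/r}.$$
Sum over $r<J$, and use (5) and (6) at time $t_J$. We obtain
$$J\Gamma\le\bar Z_n+C\ell^{3/2}\sqrt{n\Gamma}+C\ell^3,$$
which also holds when $J=0$.

*Most steps are anchored.* Lemma 5.3 gives $J\ge n-t_0-C\ell^2T^\star-1$. Lemma 5.1 gives $t_0\Gamma\le C\ell+C\sqrt{n\Gamma}$. Hence
$$\bar Z_n\ge n\Gamma-C\ell^{3/2}\sqrt{n\Gamma}-C\ell^3.$$
For a large enough absolute constant $C'$, the right side is at least $(\sqrt{n\Gamma}-C'\ell^{3/2})^2$ whenever $\sqrt{n\Gamma}\ge C'\ell^{3/2}$. In the other case the claim is trivial. ∎

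## 6 Conclusion

For bounded and heavy-tailed rewards, $T^\star\log(1/\delta)$ is the sample complexity of finding the best $k$ arms, with leading constant one, as soon as $\log(1/\delta)$ is large compared with $\log^3(e+T^\star)$. One top-two sampling rule achieves this on all instances and at all such confidence levels. For bounded rewards, any uniform remainder must include terms of order $T^\star\sqrt L$ and $T^\star\log T^\star$. It remains open whether a constant multiple of their sum suffices.

# Appendix

## A Outline

Appendix B collects facts about bets. Appendix C proves the lower bounds. Appendix D proves the lemmas of Section 5. Appendices E and F prove Theorems 3.1 and 3.2.

## B Properties of the bets

**Lemma B.1.** *Let $x,x'\in\mathcal X$.*

*(a) The parameters of $\mathcal B^\pm(x)$ form a compact convex set with nonempty interior in $\mathbb R^2$ (in $\mathbb R$ if $p=\infty$), on which $\lambda\le1/(1\mp x)$. For $F\in\mathcal F_p$ and $\varphi\in\mathcal B^\pm(x)$,*
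$$\mathbb E_F\varphi\le1\pm\lambda(x-\mu(F))\le\frac2{1\mp x}.$$
*In particular, $0\le d^\pm(F,x)\le\log\frac2{1\mp x}$.*

*(b) If $F$ is in $\mathcal F_p$ or is an empirical distribution, then*
$$d^\pm(F,x)\le d^\pm(F,x')+\max\Big\{0,\log\frac{1\mp x'}{1\mp x}\Big\}.$$
*Thus $d^+$ is nondecreasing in $x$, $d^-$ is nonincreasing, and both are continuous.*

*(c) Let $\hat F_m$ be the empirical distribution of $Y_1,\dots,Y_m$. Let $M_m^\pm(x)$ be the average of $\prod_{s\le m}\varphi(Y_s)$ over the uniform distribution on the parameters of $\mathcal B^\pm(x)$. Then*
$$m\,d^\pm(\hat F_m,x)\le\log M_m^\pm(x)+2\log(m+1)+1.$$

*(d) If $\varphi^\star$ attains (1) for $F\in\mathcal F_p$, then $\varphi^\star(Y)>0$ almost surely, and $\mathbb E_F[\varphi/\varphi^\star]\le1$ for all $\varphi\in\mathcal B^\pm(x)$.*

*Proof.* By symmetry, we take the sign $+$.

(a) The parameter set is closed and convex. The conditions $\varphi(1)\ge0$ and $\varphi(0)\ge0$ give $\lambda\le1/(1-x)$ and $\zeta\le1+\lambda$. For $p<\infty$, the set contains $[0,\frac18]\times[\frac14,\frac12]$, because $|y|\le1+|y|^p$. For $p=\infty$, it is $[0,1/(1-x)]$. The remaining bounds follow from the moment constraint, from $\mu(F)\ge-1$, and from Jensen's inequality. The bet $\varphi\equiv1$ gives nonnegativity.

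(b) For $\varphi\in\mathcal B^+(x)$, put $u=1+\lambda(x-x')$. By (a), $0<u\le\max\{1,(1-x')/(1-x)\}$. Since $\varphi/u\in\mathcal B^+(x')$, the claim follows.

(c) Let $\hat\varphi$ be optimal for $\hat F_m$. The bets $(m\hat\varphi+\varphi)/(m+1)$, for $\varphi\in\mathcal B^+(x)$, occupy a fraction at least $(m+1)^{-2}$ of the parameter set. Each has a product at least $(m/(m+1))^m\ge1/e$ times that of $\hat\varphi$.

(d) Positivity holds because $\mathbb E_F\log\varphi^\star\ge0$. By optimality,
$$\mathbb E_F\big[s^{-1}\log(1-s+s\varphi/\varphi^\star)\big]\le0\qquad\text{for }0<s\le1/2.$$
The integrand is at least $-2\log2$, and it increases to $\varphi/\varphi^\star-1$ as $s\downarrow0$. Apply monotone convergence. ∎

**Lemma B.2.** *Let $n\ge3$, $\ell=\ell_n$, $F\in\mathcal F_p$ and $|x|\le1-n^{-2}$. Fix a sign, let $\varphi^\star$ attain $d=d^\pm(F,x)$, and put $W=\log\varphi^\star(Y)$. For i.i.d. samples from $F$, put $U_m=m\,d^\pm(\hat F_m,x)$ and $R_m=\sum_{s\le m}\log\varphi^\star(Y_s)$.*

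*(a) With probability at least $1-4n^{-8}$, for all $m\le n$,*
$$0\le U_m-R_m\le\ell,\qquad\big|\sqrt{U_m}-\sqrt{md}\big|\le C\ell.$$

*(b) We have $d\le\ell$. The quantity $h=\kappa(1-\mathbb Ee^{-W/\kappa})$ is nonnegative for $\kappa\ge1$. For $\kappa\ge\ell^2/4$,*
$$d\le(1+C\ell/\kappa)h+n^{-9}.$$

*Proof.* Lemma B.1 gives $\mathbb Ee^{-W}\le1$ and $\mathbb Ee^W\le2n^2$. In particular, $d\le\ell$. Put $B=2\ell$. Since $w^2e^{-w}$ decreases for $w\ge2$,
$$\mathbb E[W^2;|W|>B]\le3n^2B^2e^{-B}\le n^{-9}.\tag{7}$$
Let $\psi(w)=e^{-w}-1+w\ge0$, so that $\mathbb E\psi(W)\le d$. We have $\psi(w)\ge w^2/2$ for $w\le0$, and $\psi(w)\ge w^2/(2+w)$ for $w\ge0$. Therefore
$$\mathbb E[W^2;|W|\le B]\le(2+B)d.\tag{8}$$

(a) The definition of $U_m$ gives $U_m\ge R_m$. By Lemma B.1(d), $M_m^\pm(x)e^{-R_m}$ is a nonnegative supermartingale starting at one. It stays below $n^8$ with probability at least $1-n^{-8}$. On that event, Lemma B.1(c) gives $U_m-R_m\le\ell$.

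By (7), the first $n$ summands all lie in $[-B,B]$ with probability at least $1-n^{-8}$. Also, replacing $W$ by $W\mathbf 1\{|W|\le B\}$ changes its mean by at most $n^{-9}$. Apply Bernstein's inequality to the truncated summands, using (8), with failure probability $2n^{-9}$ for each $m$. On the intersection of these events,
$$|U_m-md|\le C\ell\sqrt{md}+C\ell^2.$$
If $md\ge\ell^2$, divide by $\sqrt{U_m}+\sqrt{md}$ to obtain the claim. Otherwise, both $U_m$ and $md$ are at most $C\ell^2$.

(b) Jensen's inequality gives $\mathbb Ee^{-W/\kappa}\le1$, so $h\ge0$. Next, $h=d-\kappa\,\mathbb E\psi(W/\kappa)$. We have $\psi(w/\kappa)\le\psi(w)/\kappa^2$ for $w\le0$, and $\psi(w/\kappa)\le w^2/(2\kappa^2)$ for $w\ge0$. Hence
$$h\ge d-\frac{d+\mathbb EW^2/2}{\kappa}.\tag{9}$$
By (7) and (8), $h\ge(1-2\ell/\kappa)d-n^{-9}/2$. Since $2\ell/\kappa\le8/\ell\le1/2$, the claim follows. ∎

## C Proofs from Section 2

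We may assume $\mathbb E\tau<\infty$. In this appendix, $N_a$ is the number of pulls of arm $a$ at stopping.

**Proof of Theorem 2.1(a):** Let $L$ be large, and put
$$\Delta=1/L,\qquad A=\log(1+\Delta),\qquad A'=-\log(1-\Delta),\qquad\rho=A/4.$$
Then $A'/A=1+O(1/L)$. Arm 1 always returns $\Delta$. Arms 2 and 3 return $-1$ with probability $\rho/\log2$, and $0$ otherwise.

*The characteristic time.* The bets $(1+y)/(1+x)$ and $(1-y)/(1-x)$ give, for $b=2,3$,
$$d_1(x)+d_b(x)\ge A+\rho-\log(1-x^2)\ge5A/4.$$
Uniform weights in (2) show that $T^\star\le12/(5A)\le3L$.

*Four likelihood ratios must reach about $L$.* Let $V_b(m)$ be $\log2$ times the number of $-1$'s among the first $m$ samples of arm $b$. Define
$$X_b=AN_1+V_b(N_b),\qquad X_b'=A'N_b+V_b(N_b),\qquad b=2,3.$$
For $z\in(0,1)$, let $G_z$ have density $(1-z)/(1-y)$ with respect to $\nu_b$ on $\{-1,0\}$, and put its remaining mass at $1$. Then $G_z$ has mean $z$.

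For small $\xi>0$, consider two alternatives in which arm $b$ is the unique best arm.

- Replace $\nu_b$ by $G_\xi$, and replace $\nu_1$ by the mean-zero law on $\{-1,\Delta\}$.
- Replace $\nu_b$ by $G_{\Delta+\xi}$, and leave $\nu_1$ unchanged.

On histories that are possible under $\nu$, their likelihood ratios with respect to $\nu$ increase to $e^{-X_b}$ and $e^{-X_b'}$ as $\xi\downarrow0$. So each $Q\in\{X_2,X_3,X_2',X_3'\}$ satisfies
$$\mathbb E[e^{-Q};\text{ arm 1 is returned}]\le\delta.$$
This gives $\mathbb P(Q\le L-s)\le\delta+e^{-s}$. Since $Q\ge0$, we obtain $\mathbb E(L-Q)^+\le\delta L+1\le2$, and hence
$$\mathbb EQ\ge L-4+\mathbb E|Q-L|.\tag{10}$$

Wald's identity gives $\mathbb EV_b(N_b)=\rho\,\mathbb EN_b$. With $\theta=(A-\rho/2)/(A'+\rho)=\frac7{10}+O(1/L)$, it follows that
$$A\,\mathbb E\tau=\tfrac12(\mathbb EX_2+\mathbb EX_3)+\theta(\mathbb EX_2'+\mathbb EX_3').$$
By (10),
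$$A\,\mathbb E\tau\ge\tfrac{12}5L-C+\tfrac12\sum_Q\mathbb E|Q-L|.\tag{11}$$

*The four ratios cannot all be close to $L$.* Put
$$m_-=\Big\lfloor\frac{4L/5-\sqrt L}{A'}\Big\rfloor,\qquad m_+=\Big\lceil\frac{4L/5+\sqrt L}{A'}\Big\rceil,$$
and consider the event
$$\mathcal D=\big\{V_2(m_-)\ge L/5+\sqrt L,\ \ V_3(m_+)\le L/5-\sqrt L\big\}.$$
The two variables are independent scaled binomials. Their means are $L/5\mp\sqrt L/4+O(1)$, and their variances are asymptotic to $(L\log2)/5$. By the central limit theorem, $\mathbb P(\mathcal D)$ tends to a positive constant.

Work on $\mathcal D$. If $N_2\ge m_-$, then $V_2(N_2)\ge L/5+\sqrt L$ by monotonicity. If $N_2<m_-$, use $V_2(N_2)=X_2'-A'N_2$. In both cases,
$$V_2(N_2)\ge L/5+\sqrt L-|X_2'-L|.$$
Comparing $N_3$ with $m_+$ gives, in the same way,
$$V_3(N_3)\le L/5-\sqrt L+|X_3'-L|.$$
Since $X_2-X_3=V_2(N_2)-V_3(N_3)$, we conclude that $\sum_Q|Q-L|\ge2\sqrt L$ on $\mathcal D$. Now (11) and $T^\star\le12/(5A)$ prove the claim. ∎

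**Proof of Theorem 2.1(b):** Let arm 1 always return $1$, and let all other arms always return $-1$. Put $s=(1-x)/2$. The same two bets give $d_1(x)\ge s$ and $d_b(x)\ge\log(1/s)$.

Give weight $1/2$ to arm 1 and divide the rest equally. Then
$$\Gamma\ge\inf_{0<s<1}\Big(\frac s2+\frac{\log(1/s)}{2K}\Big)=\frac{1+\log K}{2K}.$$
Thus $T^\star\log T^\star\le2K$. Lemma 5.1 gives the stated lower bound on $T^\star$.

Fix $b\ne1$. Consider the alternative in which arm $b$ always returns $1$, while arm 1 returns $-1$ with probability $\xi$ and $1$ otherwise. Correctness gives
$$\mathbb E[(1-\xi)^{N_1};\ N_b=0,\text{ arm 1 is returned}]\le\delta.$$
Letting $\xi\downarrow0$ shows that $\mathbb P(N_b=0)\le2\delta\le1/2$. Hence $\mathbb E\tau\ge(K-1)/2\ge K/4\ge\frac18T^\star\log T^\star$. ∎

## D Proofs from Section 5

**Proof of Lemma 5.1:** Taking $x=0$ in (2) and using Lemma B.1(a) gives $\Gamma\le\log2$.

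Some arm $a$ has $w_a^\star\le1/K$. Choose a pair containing $a$. Take $x=1-2/K$ if $a\notin S^\star$, and $x=-1+2/K$ otherwise. The same lemma gives
$$\Gamma\le\frac{\log K}K+\log\frac K{K-1}\le\frac{2+\log K}K.$$

Next, let
$$f_-(x)=\min_{i\in S^\star}w_i^\star d_i(x),\qquad f_+(x)=\min_{j\notin S^\star}w_j^\star d_j(x).$$
These functions are continuous, and $f_-+f_+\ge\Gamma$. By Lemma B.1(a), $f_-(x)\to0$ as $x\to1$, and $f_+(x)\to0$ as $x\to-1$. So they agree at some point $x^\circ$, where both are at least $\Gamma/2$.

Every $d_a(x^\circ)$ is positive, which forces $\mu_{k+1}<x^\circ<\mu_k$. Finally, $\log\frac2{1\mp x^\circ}\ge\Gamma/2$ for both signs. Hence $1-|x^\circ|\ge2(1-e^{-\Gamma/2})\ge\Gamma/2$. ∎

**Proof of Lemma 5.2:** Since $n\Gamma\ge1$, Lemma 5.1 gives $|x^\circ|\le1-n^{-2}$. Apply Lemma B.2(a) to each of the at most $2n^5$ pairs $(a,x)$. This proves the last two bounds.

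If $\mu_a\in\mathcal X$, the two processes $M_m^\pm(\mu_a)$ of arm $a$ are supermartingales by Lemma B.1(a). With probability at least $1-2n^{-3}$, they stay below $n^4$ for all such arms. For $t\ge\sqrt n$, Lemma B.1(c) then gives
$$U_a^\pm(\mu_a)\le8\log t+2\log(t+1)+1\le\ell_t.$$
So $\underline\mu_a\le\mu_a\le\overline\mu_a$.

If $\mu_a=1$, the arm always returns $1$. Then $U_a^+\equiv0$, so $\overline\mu_a=1\ge\underline\mu_a$. The case $\mu_a=-1$ is symmetric. ∎

**Proof of Lemma 5.3:** At an anchored step, each leader's lower limit exceeds each challenger's upper limit. On $\mathcal E$ this implies $S_t=S^\star$.

At a separation step, $\underline\mu_i\le\overline\mu_j\le\overline\mu_i$, so the confidence intervals of $i$ and $j$ intersect. Suppose that neither contains $x^\circ$. Then they lie on the same side of it.

- If both lie above, then all $k$ leaders and also $j$ have means above $x^\circ$.
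- If both lie below, then all $K-k$ challengers and also $i$ have means below $x^\circ$.

Both cases contradict $\mu_{k+1}<x^\circ<\mu_k$.

So the interval of some $a\in\{i,j\}$ contains $x^\circ$. By monotonicity and continuity, $U_a^\star(x^\circ)\le\ell$. Lemmas 5.2 and 5.1 give
$$N_a\le C\ell^2/d_a(x^\circ)\le C\ell^2w_a^\star T^\star.$$
Arm $a$ is pulled during the step, so each pair $(a,N_a)$ arises at most once. Since $N_a\ge1$, summing over $a$ bounds the number of steps by $C\ell^2T^\star$. ∎

**Proof of Lemma 5.4:** Write $\kappa=\kappa_t$. Let $q(i,j,x)$ be the probability vector proportional to the terms of $\Phi_t(\kappa)$. For an arm $a$ and $x\in\mathcal G$, let $q_a(x)$ be the sum of $q(i,j,x)$ over the pairs that contain $a$. Put
$$h_a(x)=\kappa\big(1-\mathbb E_{\nu_a}\varphi_{a,x}(Y)^{-1/\kappa}\big)\ge0.$$

*An exact formula for the gain.* Let $A$ be the next arm pulled, and put $N=N_A\ge1$. In conditional expectation, a term of $\Phi_t(\kappa)$ whose pair contains $A$ is multiplied by $(\frac N{N+1})^2(1-h_A(x)/\kappa)$. The other terms do not change. Hence
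$$\gamma_t=\sum_xq_A(x)\frac{N^2h_A(x)+(2N+1)\kappa}{(N+1)^2}\ \ge\ \sum_xq_A(x)\frac{(N-1)h_A(x)+3\kappa/2}{N+1}\ \ge\ 0.\tag{12}$$

Now assume the hypotheses of the second claim. Then $S_t=S^\star$, so $U_a=U_a^\star$. Put $\varepsilon=\ell^2/\kappa$, which lies in $[1/n,4]$.

*From integrals to the grid.* Fix a pair $\{a,b\}$, and let
$$f(x)=(U_a(x)+\kappa)\,e^{-(U_a(x)+U_b(x))/\kappa}.$$
As a function of $U_a$ and $U_b$, $\log f$ is nonincreasing and 1-Lipschitz in each argument. Lemma B.1(b) and $N_a+N_b\le n$ give two estimates.

- Moving from $x$ to $(1-n^{-2})x$ can increase $U_a$ and $U_b$ by at most $2/n$ in total.
- Moving from a point of a cell to its midpoint changes them by at most $1/n$ in total.

By the first estimate, the average of $f$ over $\mathcal X$ is at most $e^{2/n}$ times its average over $(1-n^{-2})\mathcal X$. It is at least $1-n^{-2}$ times that average, because $f\ge0$. By the second estimate, the averages of $f$ over $\mathcal X$ and over $\mathcal G$ therefore agree within a factor $e^{C/n}$.

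The two estimates also give a pair $(i,j)$ and a grid point $x$ with $U_i(x)+U_j(x)\le Z_t+C/n$. On $\mathcal E$, it follows that $R_i(x)+R_j(x)\le Z_t+C\ell$. Keeping this single term gives
$$\Phi_t(\kappa)\ge n^{-10}e^{-(Z_t+C\ell)/\kappa}.$$
This proves the bound on $\Psi_t(\kappa)$.

On $\mathcal E$, replacing $U$ by $R$ in the exponent of $f$ changes $f$ by a factor of at most $e^{C\ell/\kappa}\le1+C\varepsilon$ in either direction. So, after division by a normalizing constant common to all arms, each score $s_a$ is within a factor $1+C\varepsilon$ of
$$\sigma_a=\sum_xq_a(x)\frac{U_a(x)+\kappa}{N_a+1}.$$
Since $A$ has the largest score,
$$(1+C\varepsilon)\,\sigma_A\ge\max_a\sigma_a.\tag{13}$$

*Some score is large.* Lemma 5.2 and $d_a(x)\le\ell$ give $\sqrt{(N_a+1)d_a(x)}\le\sqrt{U_a(x)}+C\ell$. By the Cauchy–Schwarz inequality,
$$(N_a+1)d_a(x)\le(1+C\varepsilon)(U_a(x)+\kappa).$$
Averaging over the arms with weights $w^\star$, we get
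$$(1+C\varepsilon)\max_a\sigma_a\ge\sum_{i,j,x}q(i,j,x)\big(w_i^\star d_i(x)+w_j^\star d_j(x)\big)\ge\Gamma.\tag{14}$$

*The score is realized as gain.* Lemmas 5.2 and B.2(b) give
$$\sqrt{U_A(x)}\le\sqrt{(N-1)d_A(x)}+C\ell\le\sqrt{(1+C\varepsilon)(N-1)h_A(x)}+C\ell.$$
By Cauchy–Schwarz again,
$$U_A(x)\le(1+C\varepsilon)\big((N-1)h_A(x)+\kappa/2\big).$$
Add $\kappa$ to both sides and compare with (12). This gives $\sigma_A\le(1+C\varepsilon)\gamma_t$. Together with (13) and (14), it proves $\gamma_t\ge\Gamma/(1+C\varepsilon)$. ∎

## E Proof of Theorem 3.1

*Correctness.* Fix $x\in(\mu_{k+1},\mu_k)$. If the algorithm returns a wrong set at time $t$, then some $i\notin S^\star$ is a leader and some $j\in S^\star$ is a challenger. So
$$U_i^-(x)+U_j^+(x)>\beta(t,\delta).$$
By Lemma B.1(c), the product of $M_{N_i}^-(x)$ for arm $i$ and $M_{N_j}^+(x)$ for arm $j$ then exceeds $K^2/\delta$.

Since $\mu_i<x<\mu_j$, Lemma B.1(a) shows that this product is a nonnegative supermartingale in $t$, starting at one. Ville's inequality and a union bound over pairs bound the error probability by $\delta$.

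*Sample complexity.* Let $n=T^\star(\sqrt L+z)^2$ be an integer with $z\ge C_1\Lambda^{3/2}$, where $C_1$ is a large absolute constant. Lemma 5.1 and the inequality $2+\log K\le2\sqrt K$ give $K\le4(T^\star)^2$. A second use of the lemma gives $K\le CT^\star\Lambda$. Hence $n\ge K$, and $\beta(n,\delta)\le L+\ell_n$.

If $\tau>n$, then $\bar Z_n\le\beta(n,\delta)$. On the event of Proposition 3.1, this implies $z\le C\ell_n^{3/2}$. But $\log n\le2\Lambda+2\log(1+z)$, so this is impossible when $C_1$ is large enough. Thus $\mathbb P(\tau>n)\le n^{-2}$.

Summing the tail gives
$$\mathbb E\tau\le T^\star\big(\sqrt L+C_1\Lambda^{3/2}\big)^2+3.$$
Since $T^\star\ge1$, increasing the constant absorbs the last term. ∎

## F Extension to exponential families

We prove Theorem 3.2. In this appendix, constants may depend on the family. Let $\mathrm{kl}(y,x)$ be the divergence between the members with means $y$ and $x$, and let $\theta_y$ be the natural parameter. Define
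$$d^\pm(y,x)=\mathrm{kl}(y,x)\,\mathbf 1\{\pm(x-y)>0\},$$
and use $d^\pm(\mu_a,x)$ in place of $d^\pm(\nu_a,x)$ in (2).

Fix a compact interval $I$ of means whose interior contains $[-1,1]$. Let $\hat\mu_a$ be the empirical mean and $\tilde\mu_a$ its projection onto $I$. Run TAT2 with $U_a^\pm(x)=N_ad^\pm(\tilde\mu_a,x)$. Add $2\log(1+b)$ to the stopping threshold, where $b=\log(K^2/\delta)$.

The model enters the preceding proofs only through Lemmas 5.1, 5.2 and B.2(b), the regularity of $U_a^\pm$ in $x$, and the correctness argument. We check these in turn.

*Regularity.* On $I$, the variance is bounded above and away from zero. Hence $\mathrm{kl}(y,x)$ is within constant factors of $(x-y)^2$, and $d^\pm$ is bounded, monotone in $x$ and Lipschitz in $x$. The two grid estimates in Lemma 5.4 follow, with $C/n$ in place of $2/n$ and $1/n$. Moreover, both $\sqrt{d^\pm(y,x)}$ and
$$\partial_yd^\pm(y,x)=(\theta_y-\theta_x)\mathbf 1\{\pm(x-y)>0\}$$
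are Lipschitz in $y$, uniformly in $x$.

*Lemma 5.1.* Choose a pair containing an arm of weight at most $1/K$, and let $x$ tend to the mean of the other arm. This gives $K\Gamma\le C$. Using this in place of the two bounds on $\Gamma$ changes only constants. The functions $f_-$ and $f_+$ cross in $(\mu_{k+1},\mu_k)$, which gives $x^\circ$. Its distance from $\pm1$ will not be needed.

*Correctness.* For arm $a$ and either sign, let $\xi_a^\pm$ be the supremum, over sample sizes $m\ge1$, of $U_a^\pm(\mu_a)-2\log(m+1)$. Chernoff's bound and $\sum_{m\ge1}(m+1)^{-2}\le1$ give $\mathbb P(\xi_a^\pm>u)\le e^{-u}$ for $u\ge0$. By independence,
$$\mathbb P(\xi_i^-+\xi_j^+>u)\le(1+u)e^{-u}\qquad\text{for }i\ne j.$$
By monotonicity in $x$, an error forces this event for some pair, with $u=b+2+2\log(1+b)$. For this $u$, the bound is at most $e^{-b}=\delta/K^2$. The extra term in the threshold is $O(\Lambda)$, so it affects only the constant in Appendix E.

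*Lemma 5.2.* Let $\varphi_{a,x}$ be the likelihood ratio of $\nu_a$ to the member with mean $x$ if $d_a(x)>0$, and let $\varphi_{a,x}\equiv1$ otherwise. With the sign belonging to arm $a$,
$$R_a(x)=N_a\big[d^\pm(\mu_a,x)+\partial_yd^\pm(\mu_a,x)(\hat\mu_a-\mu_a)\big].$$
The samples are uniformly sub-exponential. So, with probability at least $1-Cn^{-3}$, every $\xi_a^\pm$ is at most $4\log n$, and Bernstein's inequality gives
$$N_a|\hat\mu_a-\mu_a|\le C\big(\sqrt{N_a\ell}+\ell\big)$$
for all arms and all sample sizes up to $n$. On this event, the confidence intervals contain the means for $t\in[t_0,n]$, and $N_a(\tilde\mu_a-\mu_a)^2\le C\ell$.

If $\tilde\mu_a\ne\hat\mu_a$, then $|\tilde\mu_a-\mu_a|$ is bounded away from zero, so $N_a\le C\ell$. In all cases, therefore, $N_a|\hat\mu_a-\tilde\mu_a|\le C\ell$. The two Lipschitz properties in $y$ now give, for every $x\in\mathcal X$,
$$|U_a^\star(x)-R_a(x)|\le C\ell,\qquad\Big|\sqrt{U_a^\star(x)}-\sqrt{N_ad_a(x)}\Big|\le C\sqrt\ell.$$

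*Lemma B.2(b).* For $W=\log\varphi_{a,x}(Y)$, we have $\mathbb Ee^{-W}=1$, $\mathbb EW=d_a(x)\le C$ and $\mathbb EW^2\le Cd_a(x)$. Jensen's inequality gives $h\ge0$, and (9) gives $h\ge(1-C/\kappa)d_a(x)$. This yields the required bounds once $n$ exceeds a constant.

The proofs of Lemmas 5.3 and 5.4, Proposition 3.1 and the sample complexity bound now apply as written. ∎
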